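# A Classification of the Analytic Safe-Distance Laws with Closed-Form Constrained Arcs for Connected and Automated Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malikopoulos and Zhao described energy-optimal trajectories of connected and automated vehicles (CAVs) by joining closed-form arcs, under a rear-end constraint whose safe distance $\delta(v)$ is affine in the speed. In this paper, we determine how far the choice of $\delta$ can be extended. We consider every analytic law with $\delta'>0$ and almost every preceding vehicle whose acceleration is linear in time. The arcs on which the constraint is active are elementary if and only if $1/\delta'$ is constant. They are Liouvillian, i.e., given explicitly or implicitly by quadratures, if and only if $1/\delta'$ is affine, which adds only Newell's logarithmic law. Their equation has a first integral that is differentially algebraic in the gap if and only if $1/\delta'^2$ is a polynomial of degree at most two. In particular, an arbitrarily small braking-distance term rules out a general solution composed of elementary, Bessel, hypergeometric, elliptic, or Lambert functions. We also show that, for every such law, these arcs are part of the optimal trajectory on an open set of problem data.

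## I. Introduction

A CAV that approaches an intersection has little time to plan its motion, and analytical descriptions of its optimal trajectory are therefore valuable. Such descriptions are assembled from arcs, one type for each set of active constraints. For a double integrator with quadratic cost, the unconstrained arcs and the arcs at a speed or acceleration limit are polynomials. The remaining type is the *safety arc*, on which the vehicle follows its predecessor at exactly the safe distance.

Several papers have treated these arcs. Malikopoulos and Zhao [1] let the safe distance depend on speed through the law $\delta(v)=\gamma+\rho v$, and the analysis was developed further in [2]. Xiao and Cassandras [3] used the same law and integrated the safety arc behind an unconstrained predecessor in terms of polynomials and exponentials. More recently, Tzortzoglou et al. [4] obtained explicit switching times under speed and acceleration limits, without a rear-end constraint. Many spacing laws in traffic engineering, however, are nonlinear [5]–[9]. Newell [5] found that one of them linearizes the car-following equation; see also [10].

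Negative results are known in special cases. For quadratic $\delta$, the safety arc obeys the travelling-wave equation of the Fisher model. Its algebraic waves were determined in [11], [12], and the Liouvillian integrability of polynomial Liénard systems, which include it, was studied in [13]. Lie's theory [14] identifies the scalar equations that have a superposition rule, but it does not exclude other formulas behind a given predecessor. General integrability criteria are due to Singer [15] and Casale [16]. They reduce the question to the existence of a rational solution of an auxiliary equation, which must then be decided for each model.

In this paper, we decide it for all analytic laws with $\delta'>0$ at once, behind almost every predecessor with linear acceleration. This is the motion of an unconstrained CAV, and it is the one used in the simulations of [1]. We do not assume that $\delta$ is algebraic or elementary. The solvable cases are integrated by classical substitutions, and our contribution is the proof that there are no others. To our knowledge, no such classification has appeared before.

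Section II gives the model and defines three notions of closed form. Section III proves the classification and shows that safety arcs occur in optimal trajectories. Section IV discusses examples, and Section V concludes.

## II. Problem Formulation

### A. Vehicle Model, Constraints, and Assumptions

Let $p$, $v=\dot p$, and $u=\dot v$ be the position, speed, and control of a CAV. Let $p_k$ and $v_k$ be the position and speed of the preceding vehicle, called the *leader*, and let $s=p_k-p$ be the gap. The problem of [1], with a general safe distance, is

$$
\begin{gathered}
\min\ J=\frac12\int_{t^0}^{t^f}u^2\,dt\quad\text{subject to}\\
s\ge\delta(v),\qquad v_{\min}\le v\le v_{\max},\qquad u_{\min}\le u\le u_{\max},\\
p(t^0)=0,\quad v(t^0)=v^0,\quad s(t^0)=s^0,\quad p(t^f)=L,
\end{gathered}\tag{1}
$$

where $v_{\min}<v_{\max}$ and $u_{\min}<0<u_{\max}$. The reaction constant of [1] is absorbed into $\delta$.

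Throughout, $\delta$ is real analytic with $\delta'>0$ on a neighborhood of $[v_{\min},v_{\max}]$, and $v_k$ is a polynomial in $t$ of degree at most two. Let $V=\delta^{-1}$ on $I=(\delta(v_{\min}),\delta(v_{\max}))$. A *safety arc* is a solution, with values in $I$ on an open time interval, of

$$
\dot s=v_k(t)-V(s).\tag{2}
$$

We write $\partial=\partial/\partial s$ and

$$
f=v_k-V,\qquad X=\partial_t+f\partial .
$$

A *first integral* is a locally defined meromorphic function $F(t,s)$ with $XF=0$ and $F_s\not\equiv0$. It describes the arcs implicitly by $F=\text{const}$. An explicit general solution also gives one, namely the gap at a fixed time as a function of the entry time and entry gap.

### B. Notions of Closed Form

Fix a countable field $\mathcal G$ of meromorphic functions on $I$ that contains $s$ and $V$ and is closed under $\partial$. Its elements count as known functions. Any countable list of further functions of the gap may be included.

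A meromorphic germ in $(t,s)$ is *Liouvillian* if it lies in a field obtained from $\mathcal G$ by finitely many extensions $E\subset E(\theta)$ of the following kinds:

- *algebraic:* $\theta$ is algebraic over $E$;
- *primitive:* $\theta_t,\theta_s\in E$;
- *exponential:* $\theta_t/\theta,\ \theta_s/\theta\in E$.

The variable $t$ and all complex constants are primitives.

**Definition 1.** A safety arc is *elementary* if $s(t)$ is built from $t$ and constants by algebraic operations, exponentials, and logarithms. It is *Liouvillian* if, near one of its points, it lies in the zero set of a nonzero holomorphic Liouvillian germ.

Elementary arcs are Liouvillian. The second notion also allows iterated integrals and implicit equations.

**Definition 2.** A germ $F(t,s)$ is *differentially algebraic in the gap* if $\mathcal G(F,F_s,F_{ss},\dots)$ has finite transcendence degree over $\mathcal G$.

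This class contains $\mathcal G$ and every function of $t$ alone. It is closed under arithmetic and under composition with any one-variable function that satisfies an algebraic differential equation, because each operation increases the transcendence degree by a finite amount. It therefore contains all finite compositions of elementary, Airy, Bessel, hypergeometric, elliptic, and Lambert functions and their inverses, with parameters independent of $s$.

**Definition 3.** The leader is *generic* if the numbers $v_k(0),\dot v_k(0),\ddot v_k$ are algebraically independent over $\mathcal G$.

There are countably many nonzero polynomials over $\mathcal G$, and each vanishes identically in $s$ only on a proper algebraic subset of $\mathbb R^3$. Hence almost every leader is generic.

## III. Analytical Solvability of the Safety Arc

**Theorem 1.** *Let $\delta$ be as in Section II, and let the leader be generic.*

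*(a) If $1/\delta'$ is constant, every safety arc is elementary. Otherwise, no safety arc is elementary.*

*(b) If $1/\delta'$ is a polynomial of degree at most one, every safety arc is Liouvillian. Otherwise, no safety arc is Liouvillian.*

*(c) If $1/\delta'^2$ is a polynomial of degree at most two, then (2) reduces to a Riccati equation and has a first integral that is differentially algebraic in the gap. Otherwise, it has no such first integral.*

Put $w=v_k$, $a=\dot v_k$, and $j=\ddot v_k$. For a generic leader these functions are algebraically independent over $\mathcal G$, so we may treat them as indeterminates. On $K=\mathcal G(w,a,j)$ we have

$$
X=D+f\partial,\qquad D=a\,\partial_w+j\,\partial_a,\qquad f=w-V.
$$

The proof centers on the two equations

$$
XY-rV'Y=V^{(r+1)},\qquad r=1,2,\tag{$E_r$}
$$

which express the transverse affine and projective structures of [15], [16]. The identity $X\partial=\partial X+V'\partial$ gives two facts.

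**(F1)** If $R\ne0$ and $XR=V'R$, then $R_s/R$ solves $(E_1)$. This applies to $R=F_s$ for any first integral $F$.

**(F2)** If $\eta$ solves $(E_1)$, then $\eta_s-\eta^2/2$ solves $(E_2)$.

Subsections A and B find the laws for which $(E_r)$ can have a solution in $K$. Subsections C and D show that a closed form produces such a solution.

### A. Invariant Polynomials

Give $s$ and $w$ weight $0$, $a$ weight $1$, and $j$ weight $2$. Then $f\partial$ preserves weight, while $D$ raises it by one. We write $P_{\rm low}$ for the part of $P$ of lowest weight. In this subsection, the degree of a polynomial in $w,a,j$ is its ordinary total degree.

**Lemma 1.** *Suppose that $\delta$ is not affine. If a nonzero $P\in\mathcal G[w,a,j]$ divides $XP$, then $P=cG$ with $c\in\mathcal G$ and $\partial G=DG=0$.*

*Proof.* Every irreducible factor of $P$ also divides its own image under $X$, so we may assume that $P$ is irreducible.

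*Step 1: The cofactor.* Scale $P$ so that its top-degree part $P_{\rm top}$ has a coefficient equal to $1$. Since $X$ raises degree by at most one, $XP=(\ell+\beta)P$, where $\ell$ is a linear form and $\beta\in\mathcal G$. The top-degree terms give $w\,\partial P_{\rm top}=\ell P_{\rm top}$. Comparing powers of $w$ shows that $\ell=\alpha w$ with $\alpha\in\mathcal G$, and the unit coefficient gives $\alpha=0$. Thus $XP=\beta P$.

Write $P_{\rm low}=f^mC$ with $f\nmid C$. The lowest-weight terms give $f\,\partial C=(\beta+mV')C$. Hence

$$
\beta=-mV',\qquad m\ge0,\qquad \partial C=0.\tag{3}
$$

This argument applies to any nonzero polynomial with cofactor in $\mathcal G$, so none has cofactor $+V'$. If $m=0$, then $XP=0$ and $XP_s=V'P_s$. It follows that $P_s=0$ and $DP=0$, as required. We now assume $m\ge1$ and derive a contradiction.

*Step 2: The law is a polynomial.* There is a unique formal series $\sigma=\sum_{n\ge0}\sigma_n$ such that

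$$
D\sigma=w-V(\sigma),\qquad \sigma_0=\delta(w),\tag{4}
$$

where $\sigma_n$ is a polynomial of weight $n$ in $a,j$ with coefficients analytic in $w$. Indeed, (4) expresses $V'(\sigma_0)\sigma_n$ through earlier terms. This series is the formal gap behind a slowly varying leader.

Let $\overline R$ denote the result of substituting $s=\sigma$ in a polynomial $R$ and expanding by weight. Then $\overline{XR}=D\overline R$. Comparing lowest weights shows that a series satisfying $DY=cV'(\sigma)Y$, with a nonzero constant $c$, must vanish. Therefore $\overline P=0$.

We claim that $\overline{P_s}\ne0$. Otherwise, differentiating $\overline P=0$ in $w$ gives $\overline{P_w}=0$. Since $P$ is irreducible and involves $w$, the resultant of $P$ and $P_w$ in $w$ is a nonzero element of $\mathcal G[a,j]$, and it would vanish under the substitution. But its lowest-weight part remains nonzero at $s=\delta(w)$. This proves the claim.

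Differentiating $XP=-mV'P$ in $s$ and substituting gives

$$
D\overline{P_s}=(1-m)V'(\sigma)\overline{P_s}.
$$

Thus $m=1$, and the lowest-weight terms give $D\big(C/\delta'(w)\big)=0$.

Write $C=c(w)C_1$ over $\mathbb C$, where $C_1$ has no factor $w-w_0$, and put $g=c/\delta'$. Then $DC_1=-a(g'/g)C_1$. The function $g'/g$ is therefore rational, and by the choice of $C_1$ it has no poles. Since $D$ does not raise degree, $g'=0$. Hence $\delta$ is a polynomial. Let its leading term be $\kappa v^d$, where $d\ge2$.

*Step 3: The series converges.* If $N$ is the weight of $P_{\rm low}=fC$, then

$$
\varepsilon^{-N}P(s,w,\varepsilon a,\varepsilon^2j)=fC+O(\varepsilon).
$$

Choose $x_0=(w_0,a_0,j_0)$ such that $C(x_0)\neq0$ and the coefficients of $P$ are analytic at $\delta(w_0)\in I$. At $\varepsilon=0$, the root $s=\delta(w)$ is simple. By the implicit function theorem, the formal root $\sum\varepsilon^n\sigma_n$ converges for small $\varepsilon$, uniformly on a complex neighborhood of $x_0$.

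Let $\omega_n$ be the weight-$n$ part of $V(\sigma)$. On a smaller neighborhood, for some $M$,

$$
|\omega_n|\le M^{n+1}.\tag{5}
$$

*Step 4: The series diverges.* By (4),

$$
\omega_0=w,\qquad \omega_{n+1}=-D\Big[\delta\Big(\sum_i\omega_i\Big)\Big]_n,
$$

where the bracket selects weight $n$. By induction, $\omega_n$ is a polynomial of degree at most $e_n=1+n(d-1)$. Its parts $\hat\omega_n$ of degree $e_n$ satisfy the same recursion with $\kappa v^d$ in place of $\delta$.

On the curve $(w,a,j)=(t^2,2t,2)$, the operator $D$ acts as $d/dt$. There, induction gives $\hat\omega_n=(-\kappa)^nb_nt^{2+n(2d-3)}$, where $b_0=1$ and

$$
b_{n+1}=\big(2d+n(2d-3)\big)\sum_{i_1+\dots+i_d=n}b_{i_1}\cdots b_{i_d}\ \ge\ (n+1)b_n.
$$

Hence $|\hat\omega_n(1,2,2)|\ge|\kappa|^nn!$.

On the other hand, $\hat\omega_n(1,2,2)$ is the coefficient of $z^{e_n}$ in $\omega_n\big(x_0+z(1,2,2)\big)$. By (5) and Cauchy's estimate, it grows at most exponentially in $n$. This is a contradiction. ∎

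### B. Rational Solutions of the Auxiliary Equations

**Lemma 2.** *If $(E_2)$ has a solution in $K$, then $Q=1/\delta'^2$ is a polynomial of degree at most two. If $(E_1)$ has a solution in $K$, then $1/\delta'$ is a polynomial of degree at most one.*

*Proof.* We may assume that $\delta$ is not affine. Let $R/G$ be a solution of $(E_r)$ in lowest terms. Clearing denominators shows that $G$ divides $XG$. By Lemma 1, we may take $\partial G=DG=0$.

*Step 1: Expansion by weight.* Restrict $s$ to an interval on which the coefficients of $R$ are analytic. Use $v=V(s)$ as a coordinate, and let $w$ range over the same interval as $v$. The equation $fY_s-rV'Y=-g$ is equivalent to $\partial(f^rY)=-f^{r-1}g$. For analytic $g$, it has exactly one solution that is analytic across $v=w$:

$$
Y=\mathcal T_rg=\int_0^1\tau^{r-1}g(y,w)\,\delta'(y)\,d\tau,\qquad y=w+\tau(v-w).\tag{6}
$$

Thus $(E_r)$ has a unique formal solution $\sum Y_n$ in which $Y_n$ is a polynomial of weight $n$ in $a,j$ with coefficients analytic in $(v,w)$. It is given by

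$$
Y_0=-\mathcal T_rV^{(r+1)},\qquad Y_{n+1}=\mathcal T_rDY_n.
$$

The difference $R-G\sum Y_n$ solves the homogeneous equation, so it vanishes.

We claim that each $Y_n$ is a polynomial in $w$, with degree bounded independently of $v$. First, $DG_{\rm low}=0$. This excludes any factor $w-w_0$ of $G_{\rm low}$, because $D$ lowers the multiplicity of such a factor by exactly one. Now fix $v$ and assume the claim for lower indices. The identity $R=G\sum Y_n$ shows that $G_{\rm low}Y_n$ is a polynomial in $w,a,j$ of bounded degree. Since $Y_n$ is polynomial in $a,j$, it lies in $\mathbb C(w)[a,j]$. Gauss's lemma over $\mathbb C[w]$ proves the claim.

*Step 2: Weight zero.* Direct integration gives

$$
\begin{aligned}
fY_0&=V'-1/\delta'(w) &&(r=1),\\
2f^2Y_0&=2fV''+V'^2-Q(w) &&(r=2).
\end{aligned}
$$

Hence $1/\delta'$ is a polynomial if $r=1$, and $Q$ is a polynomial if $r=2$.

*Step 3: The leader's jerk bounds the degree.* Let $r=2$, and suppose that $d=\deg Q\ge3$. Let $A$ be the coefficient of $a$ in $Y_1$, and let $B$ be the coefficient of $j$ in $Y_2$. Since $V'''=Q''(V)V'/2$, we have

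$$
\partial_wY_0=-\frac12\int_0^1\tau(1-\tau)Q'''(y)\,d\tau,\qquad
A=\mathcal T_2\,\partial_wY_0,\qquad B=\mathcal T_2A,\tag{7}
$$

with $\delta'=Q^{-1/2}$ in (6). By Step 1, $\partial_w^MB=0$ for some integer $M$.

For any convex open set $\Delta\subset\mathbb C$ free of zeros of $Q$, (7) defines a holomorphic function $B$ on $\Delta\times\Delta$. The square root enters twice. Hence $B$ does not depend on its branch, and $B$ is unchanged when $Q$ is multiplied by a nonzero constant. Continuing along a chain of overlapping discs shows that $\partial_w^MB=0$ also when $\Delta$ is a right half-plane beyond all zeros of $Q$.

For $\Lambda>0$, the function $\Lambda^3B(\Lambda v,\Lambda w)$ is the one that (7) associates with $Q(\Lambda\,\cdot)$. As $\Lambda\to\infty$, it converges locally uniformly on $\{\operatorname{Re}v>0,\ \operatorname{Re}w>0\}$ to the function $B_*$ associated with $v^d$. Thus $B_*$ is polynomial in $w$ and homogeneous of degree $-3$. It follows that

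$$
(v-1)^2B_*(v,1)=(v-1)^2v^{-3}B_*(1,1/v)\longrightarrow0\quad\text{as }v\to\infty.\tag{8}
$$

However, $(v^d)'''>0$ for $v>0$. By (6) and (7), the corresponding function $A_*$ is negative at positive arguments. Therefore

$$
(v-1)^2B_*(v,1)=\int_1^v(y-1)A_*(y,1)\,y^{-d/2}\,dy
$$

is negative and decreasing for $v>1$. This contradicts (8), so $\deg Q\le2$.

Finally, if $(E_1)$ has a solution in $K$, then so does $(E_2)$, by (F2). Hence $1/\delta'$ is a polynomial whose square has degree at most two. ∎

### C. The Case of a Liouvillian Arc

The next lemma adapts Singer's theorem [15]. We include a proof because $V$ need not be algebraic.

**Lemma 3.** *If $\delta$ is not affine and one safety arc is Liouvillian, then $(E_1)$ has a solution in $K$.*

*Proof.* We may start the tower of extensions at $K$. Let $\operatorname{ord}$ denote the order of vanishing of a meromorphic germ along the arc, with $\operatorname{ord}0=\infty$. Since the arc solves (2), $\operatorname{ord}XR\ge\operatorname{ord}R$. Also, $\operatorname{ord}R_s=\operatorname{ord}R-1$ whenever $\operatorname{ord}R$ is finite and nonzero.

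*Step 1: Nonzero elements of $K$ have order zero.* The quantities $j\neq0$ and $h=a^2-2jw$ are constant in time, whereas $s(t)$ is not. Thus nonzero elements of $\mathcal G(j,h)$ have order zero. The ring $\mathcal G(j,h)[a]$ is a principal ideal domain and a localization of $\mathcal G[w,a,j]$, and its elements have nonnegative order.

Suppose that an irreducible $P\in\mathcal G[w,a,j]$ has positive order. Then so does $XP$. Bézout's identity in the localized ring shows that they cannot be coprime, so $P$ divides $XP$. By Lemma 1, $P$ is a nonzero function of $s$ alone. It therefore has order zero, a contradiction.

*Step 2: The tower contains a first integral.* Consider the first extension $E\subset E(\theta)$ that contains an element of finite nonzero order. Nonzero elements algebraic over $E$ have order zero, so $\theta$ is transcendental over $E$. The rule for $\operatorname{ord}\theta_s$ shows that $\operatorname{ord}\theta\ge0$ for a primitive and $\operatorname{ord}\theta=0$ for an exponential.

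Hence some monic irreducible $H\in E[\theta]$, of degree $n\ge1$, has positive order. By Bézout's identity, every nonzero polynomial of lower degree has order zero.

For a primitive, $XH$ has degree less than $n$ and positive order, so it vanishes; put $F=H$. For an exponential, the same holds for $XH-n(X\theta/\theta)H$; put $F=H/\theta^n$. In both cases $XF=0$, and $F_s\ne0$ because $F$ has finite positive order. By (F1), the tower contains a solution of $(E_1)$.

*Step 3: Descent.* Suppose that $\eta\in E(\theta)$ solves $(E_1)$, where $E\subset E(\theta)$ is now any step of the tower. If $\theta$ is algebraic, the normalized trace of $\eta$ is a solution in $E$.

Otherwise, expand $\eta=\sum_{i\le n}c_i\theta^i$ at $\theta=\infty$, with $c_n\ne0$. If $\theta$ is an exponential, or if $n\le0$, the coefficient of $\theta^0$ shows that $c_0$ solves $(E_1)$. If $\theta$ is a primitive and $n\ge1$, the leading coefficient gives $Xc_n=V'c_n$, and (F1) gives a solution in $E$. Repeating this argument reaches $K$. ∎

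### D. The Case of a Differentially Algebraic First Integral

The next lemma is the analogue, over $K$, of a theorem of Casale [16].

**Lemma 4.** *If (2) has a first integral that is differentially algebraic in the gap, then $(E_2)$ has a solution in $K$.*

*Proof.* Let $S$ be the solution of $(E_2)$ obtained from the first integral by (F1) and (F2), and put $z_i=\partial^iS/i!$. Let $n$ be minimal such that $z_0,\dots,z_n$ are algebraically dependent over $K$. Their relations form a principal prime ideal $(P)\subset K[Z_0,\dots,Z_n]$.

For $l\ge0$, define $K$-linear derivations by

$$
N_lZ_i=(i+l+2)Z_{i-l}+(l^3-l)\mathbf 1_{\{i=l-2\}},
$$

where $Z_i=0$ for $i<0$. Evaluation on each $Z_i$ gives the Witt relations

$$
[N_1,N_l]=-(l-1)N_{l+1},\qquad l\ge2.\tag{9}
$$

Expanding $(E_2)$ in a Taylor series in $s$ shows that $X$ acts on polynomials in the $z_i$ as

$$
\widetilde X=X+\sum_{l\ge0}\frac{V^{(l+1)}}{(l+1)!}N_l,
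$$

where the first term acts on the coefficients.

Give $Z_i$ degree $i+2$. Then $N_0$ multiplies a homogeneous polynomial by its degree, and $N_l$ lowers degree by $l$. The ideal $(P)$ is invariant, so $\widetilde XP=\beta P$ with $\beta\in K$.

Write $P=P_d+P_{d-1}+\cdots$, with one coefficient of $P_d$ equal to $1$. The terms of degree $d$ give $\beta=dV'$ and $XP_d=0$. The next two degrees give

$$
(X-V')P_{d-1}=-\tfrac12V''N_1P_d,\tag{10}
$$

$$
(X-2V')P_{d-2}=-\tfrac12V''N_1P_{d-1}-\tfrac16V'''N_2P_d.\tag{11}
$$

*Case 1: $N_1P_d\ne0$.* Let $c$ be a nonzero coefficient of $N_1P_d$, and let $b$ be the corresponding coefficient of $P_{d-1}$. Since $Xc=0$, (10) shows that $-2b/c$ solves $(E_1)$. Apply (F2).

*Case 2: $N_1P_d=0$ and $P_{d-1}\ne0$.* By (10), a nonzero coefficient $R$ of $P_{d-1}$ satisfies $XR=V'R$. Apply (F1) and (F2).

*Case 3: $N_1P_d=P_{d-1}=0$.* Let $Z_i$ be the variable of highest index in $P_d$. Then $N_{i+2}P_d$ is a nonzero multiple of $\partial P_d/\partial Z_i$, so it does not vanish. By (9), $N_2P_d\ne0$. Let $c$ be a nonzero coefficient of $N_2P_d$, and let $b$ be the corresponding coefficient of $P_{d-2}$. By (11), $-6b/c$ solves $(E_2)$. ∎

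### E. Proof of Theorem 1

If $1/\delta'$ is constant, (2) is linear with constant coefficients and polynomial forcing. Its solutions are elementary, as in [3].

If $1/\delta'=\lambda(v_f-v)$ with $\lambda\ne0$, then $V=v_f-ce^{-\lambda s}$ with $c\ne0$. Following Newell [5], we linearize (2) by passing to $e^{\lambda s}$. With $g=p_k-v_ft$, this gives

$$
s(t)=g(t)+\frac1\lambda\ln\Big(e^{\lambda(s(t_1)-g(t_1))}+\lambda c\int_{t_1}^te^{-\lambda g(\tau)}\,d\tau\Big),\tag{12}
$$

which is Liouvillian.

If $Q=1/\delta'^2$ is a polynomial of degree at most two, then $V'''=\lambda^2V'$, where $\lambda^2=Q''/2$. For $\lambda=0$, $V$ has degree at most two, and (2) is a Riccati equation in $y=s$. Otherwise $V=c_0+c_1e^{\lambda s}+c_2e^{-\lambda s}$, and $y=e^{\lambda s}$ satisfies

$$
\dot y=\lambda\big((v_k-c_0)y-c_1y^2-c_2\big).
$$

In either case there is a first integral that is a Möbius function of $y$ with coefficients depending only on $t$. It is differentially algebraic in the gap.

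The negative statement in (b) follows from Lemmas 2 and 3. The negative statement in (c) follows from Lemmas 2 and 4.

For (a), it remains to show that (12) is never elementary. If it were, $e^{-\lambda g}$ would have an elementary primitive. By Liouville's criterion [17], this requires a rational function $R(t)$ with $\dot R-\lambda\dot gR=1$. Such an $R$ can have no poles, and a polynomial is excluded because $\dot g$ has degree two. ∎

### F. The Safety Arc Is Part of the Optimal Solution

We now show that Theorem 1 applies to optimal trajectories, even when (1) is not convex. For a fixed horizon, an *instance* is a vector $(v_k(0),\dot v_k(0),\ddot v_k,s^0,v^0,L)\in\mathbb R^6$.

**Theorem 2.** *Let $\delta$ be as in Section II, and let $t^f-t^0>2\delta'(v_*)$ for some $v_*\in(v_{\min},v_{\max})$. On a nonempty open set of instances, (1) has a unique solution, and it contains a safety arc. For almost all of these instances, the leader is generic.*

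*Proof.* Put $\rho=\delta'(v_*)$, and shift time so that $t^0<0$ and $t^f\ge2\rho$.

*Step 1: Construction.* Take as parameters the three coefficients of $v_k$, the value at time $0$ of a solution $\hat s$ of (2), and times $t_1\le t_2$ near $0$. Let $\hat v=V(\hat s)$ and $\hat u=\dot{\hat v}$. Define $\nu$ on $[t_1,t_2]$ by

$$
\dot\nu=\frac{\nu}{\delta'(\hat v)}+\ddot{\hat u},\qquad
\nu(t_2)=\dot{\hat u}(t_2)+\frac{\hat u(t_2)}{t^f-t_2}.\tag{13}
$$

Let the vehicle follow $\hat s$ on $[t_1,t_2]$. Extend $u$ continuously and linearly beyond each endpoint $t_i$, with slope $\dot{\hat u}(t_i)-\nu(t_i)$. Then $u(t^f)=0$, and the boundary values of this trajectory define an instance. On the unconstrained side of $t_i$, the slack $q=s-\delta(v)$ satisfies

$$
q(t_i)=\dot q(t_i)=0,\qquad \ddot q(t_i)=\delta'(v(t_i))\,\nu(t_i).\tag{14}
$$

*Step 2: Feasibility.* First take $t_1=t_2=0$, $\hat v(0)=v_*$, and $v_k\equiv v_*-\rho\varepsilon$. Then $u=-\varepsilon(1-t/t^f)$ and, uniformly on the horizon,

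$$
q(t)=\varepsilon t^2\Big(\frac12-\frac{\rho}{2t^f}-\frac{t}{6t^f}+O(\varepsilon)\Big).
$$

The bracket is at least $1/12+O(\varepsilon)$. Fix $\varepsilon>0$ so small that the bracket is positive and the speed and control limits hold strictly. By (14), $\nu(0)>0$.

For all sufficiently close parameters with $t_1<t_2$, continuity gives $\nu>0$ on $[t_1,t_2]$. It also gives $\ddot q>0$ on the unconstrained parts of a fixed neighborhood of $0$, and $q>0$ outside that neighborhood. The trajectory is therefore feasible, and $q$ vanishes exactly on $[t_1,t_2]$.

*Step 3: Optimality.* Extend $\nu$ by zero, and put $\mu=\nu/\delta'(v)\ge0$. By construction, $\dot u-\nu$ is continuous and has derivative $-\mu$. If $p+\varphi$ is another feasible trajectory, then $\varphi(t^0)=\dot\varphi(t^0)=\varphi(t^f)=0$. Integration by parts gives

$$
\int\big(u\ddot\varphi+\nu\dot\varphi+\mu\varphi\big)\,dt=0.
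$$

Let $M=\max|\delta''|$ on $[v_{\min},v_{\max}]$. Feasibility implies $\varphi+\delta'(v)\dot\varphi\le M\dot\varphi^2/2$ on $[t_1,t_2]$. Since $\dot\varphi^2\le(t^f-t^0)\int\ddot\varphi^2dt$, we obtain

$$
J(p+\varphi)-J(p)\ge\frac12\Big(1-M(t^f-t^0)\int\mu\,dt\Big)\int\ddot\varphi^2\,dt.
$$

The factor in parentheses is positive when $t_2-t_1$ is small. The trajectory is then the unique minimizer.

*Step 4: Openness.* The instance determines the minimizer, and hence $t_1$, $t_2$, and $\hat s$. Thus the map from the six parameters to the instance is continuous and injective on a nonempty open set. Its image is open by invariance of domain. The last assertion holds because almost every leader is generic. ∎

## IV. Illustrative Examples

### A. Case 1: Common Spacing Laws

The table applies Theorem 1 behind a generic leader. Its last three columns correspond to parts (a), (b), and (c).

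| Law | $1/\delta'^2$ | Elementary arcs | Liouvillian arcs | Differentially algebraic first integral |
|---|---|---|---|---|
| $\delta=\gamma+\rho v$ [1] | $\rho^{-2}$ | yes | yes | yes |
| $\delta=\gamma-\lambda^{-1}\ln(1-v/v_f)$ [5] | $\lambda^2(v_f-v)^2$ | no | yes | yes |
| $V=\frac{v_f}{2}\big(1-\cos\lambda(s-\gamma)\big)$ [6] | $\lambda^2v(v_f-v)$ | no | no | yes |
| $\delta=\gamma+\rho v+\beta v^2$, $\beta\ne0$ [7] | $(\rho+2\beta v)^{-2}$ | no | no | no |
| $V=c_0+c_1\tanh\lambda(s-\gamma)$ [8] | quartic | no | no | no |
| $\delta=\gamma/(1-v/v_f)$ [9] | quartic | no | no | no |

### B. Case 2: An Exceptional Leader

Genericity cannot be dropped. For $\delta=\gamma+v^2/2$ and $v>0$, (2) reads $v\dot v+v=v_k$. With $d\tau=dt/v$, it becomes the Fisher wave equation $t_{\tau\tau}+t_\tau=v_k(t)$. Substitution verifies the algebraic solution

$$
v_k=\tfrac32t^2-\tfrac6{25}t,\qquad v=t^{3/2}-\tfrac25t,
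$$

which corresponds to the special wave speed of Ablowitz and Zeppetella [11].

### C. Case 3: Constant Acceleration of the Leader

The classification changes if the leader's jerk is zero. For $v_k=at$, the equation $v\dot v+v=at$ of Case 2 is homogeneous and can be integrated by quadratures.

Step 3 of Lemma 2 shows the role of the jerk directly. For $Q=v^4$, (7) gives

$$
A=-\frac1v,\qquad B=-\frac1{2wv^2}.
$$

If $j=0$, the series $\sum Y_n$ stops after $Y_1$ and solves $(E_2)$. If $j\ne0$, the term $jB$ is not polynomial in $w$, and this is the obstruction.

## V. Concluding Remarks and Discussion

We classified the analytic safe-distance laws with $\delta'>0$ by the solvability of their safety arcs behind a generic leader with linear acceleration. The affine law of [1] is the only one with elementary arcs. Quadratures add only the logarithmic law, and differentially algebraic first integrals add only the remaining laws for which $1/\delta'^2$ is quadratic.

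These results concern the arcs themselves, so the obstruction remains even if the junction times are given. Part (c) concerns the dependence on the entry gap. It does not exclude infinite series or general integrals that contain the gap as a parameter. We have not described the null set of exceptional leaders, and we have not treated safe distances that also depend on the leader's speed. Both questions are left for future work.
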